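# Minimal-error linear classification of high-dimensional log-concave object manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-margin classifiers of object manifolds minimize a convex substitute for the classification error. Minimizing the error itself is a non-convex problem. We determine its value for $P$ manifolds of dimension at most $D$ that carry log-concave measures, are mapped to $N$ neurons by a Gaussian random projection, and are read out under Gaussian noise. Shapes, labels and correlations are otherwise arbitrary. We require $N/P$ to be large compared with $\log D$ and with the double logarithm of a signal-to-noise range. Up to an arbitrarily small change in the error and relative change in $N$, the best linear readout performs like the best Gaussian random readout within squared Wasserstein distance $N$ of white noise. For many independent, centrally symmetric manifolds of a common shape, this gives a closed formula in the covariance spectrum. For high-dimensional spheres with $N$ proportional to $PD$, it reveals a phase transition at radius $\sqrt D$. Below this radius, regularized least squares is asymptotically optimal among all linear readouts. Above it there is an interval of loads in which every optimal readout splits statistically identical objects into two groups with different error rates.

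## I. Introduction

*Classification error of object manifolds.* When the responses to different objects are not linearly separable, a representation must be judged by the errors that a readout makes. Cohen and Sompolinsky [1] developed a replica theory of these errors for soft-margin classifiers. They attached slack variables to points, to manifold centers, or to the worst point of each manifold. Neither of their two manifold methods dominates the other, and the manifold-slack classifier collapses to zero above a finite load.

Their analysis leaves open whether a large error reflects the representation or the training method. It also leaves correlated manifolds to future work, and notes that errors on a general manifold depend on its measure. Here we compute the smallest error that any linear readout can attain, allowing for correlations and general log-concave measures.

*Previous works on manifold classification.* Gardner's theory of separability [2] has been extended to manifolds [3] and to correlated manifolds [4]. Separability after a random projection is governed by the statistical dimension of a convex cone [5], and this is how capacity is now measured in data [6]. Errors of convex empirical risk minimizers are known for Gaussian mixtures [7]. All of these results concern convex programs.

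*Previous works on error minimization.* For random points, minimizing the number of errors leads to replica symmetry breaking [8]. The version with input noise was studied by replicas in [9]. See [10, Sec. 4.2] for recent rigorous work on non-convex perceptrons with independent points.

The closest result to ours is due to Montanari and Zhou [11]. For independent Gaussian points at load $\alpha=P/N$, they proved that every attainable distribution of fields lies within Wasserstein distance $\alpha^{-1/2}$ of the standard Gaussian. They also showed that this ball contains unattainable distributions when $\alpha>1$. We show that for log-concave manifolds, in the range of loads specified below, a Wasserstein bound gives the true optimum, and Gaussian distributions suffice to reach it.

*The role of convex geometry.* Most marginals of a high-dimensional isotropic log-concave measure are nearly Gaussian [12]. This does not settle our problem, because an optimized readout can choose exceptional directions and can gain from doing so. We show that the non-Gaussian part of every marginal can be described, to fixed accuracy, by $O(\log D)$ bits. The input is the Poincaré inequality for log-concave measures [13,14].

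Our use of low complexity, and of a tilt to reduce correlations, follows ideas in [15]. The matching construction adapts Golub–Kahan bidiagonalization and the Gaussian conditioning used in message passing [16].

## II. Results

### A. The model

Manifold $\mu\in\{1,\dots,P\}$ is described by a random vector $X^\mu$ in a latent space $\mathbb R^n$. Let $G\in\mathbb R^{n\times N}$ have independent standard Gaussian entries. The neural response is $G^TX^\mu/\sqrt N$, and at test time each neuron receives independent noise $\mathcal N(0,\sigma^2/N)$, with $\sigma>0$. This includes the random manifolds of [1], and arbitrary Gaussian correlations among centers and axes.

We absorb the label $y^\mu=\pm1$ into $X^\mu$ and, as in [1], use no bias. For a unit weight vector $w$, put $v=Gw$. The rescaled field and the errors are

$$
h^\mu=v\cdot X^\mu+\sigma Z,\qquad \varepsilon_\mu(v)=\mathbb P(h^\mu\le0),\qquad \varepsilon(v)=\langle\varepsilon_\mu(v)\rangle .
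$$

Here $Z$ is an independent standard Gaussian and $\langle\cdot\rangle$ is the average over $\mu$. We write $H(z)=\mathbb P(Z>z)$, and $g$ denotes a standard Gaussian vector. Our subject is

$$
\varepsilon^*=\min_{|w|=1}\varepsilon(Gw).
$$

*Assumption on the manifolds.* We assume $X^\mu=m_\mu+A_\mu S^\mu$. The vector $S^\mu$ has dimension at most $D$, mean zero, identity covariance and log-concave one-dimensional marginals, and satisfies

$$
\operatorname{Var}f(S^\mu)\le K\,\mathbb E|\nabla f(S^\mu)|^2\quad\text{for all smooth }f. \tag{1}
$$

The centers $m_\mu$ and covariances $\Sigma_\mu=A_\mu A_\mu^T$ are arbitrary.

Every log-concave measure, including the uniform measure on any convex body, satisfies this assumption with a universal $K$. This is the recently proved Kannan–Lovász–Simonovits conjecture [13]. The earlier bound $K=O(\log 2D)$ [14] would only replace $\log 2D$ below by a power of it. Uniform measures on spheres in $\mathbb R^D$, $D\ge3$, and their affine images qualify with $K=3/2$.

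### B. Minimal error for general manifolds

*Gaussian readouts.* A Gaussian readout is a random vector $a+Bg\in\mathbb R^n$, with $B$ symmetric and positive semidefinite. Its cost is its squared Wasserstein distance from $g$:

$$
\operatorname{cost}(a,B)=|a|^2+\|B-I\|_F^2 .
$$

Define the smallest mean error $\mathbb E\,\varepsilon(a+Bg)$ available at cost $L$:

$$
\mathcal E(L)=\inf_{\substack{\operatorname{cost}(a,B)\le L\\ \|B\|\le N^{1/4}}}
\left\langle \mathbb E\,H\!\left(\frac{a\cdot X^\mu}{\sqrt{\sigma^2+|BX^\mu|^2}}\right)\right\rangle . \tag{2}
$$

The bound on $\|B\|$ prevents one random coordinate from carrying a fixed fraction of the cost. Finally, put

$$
M=\langle\mathbb E X^\mu X^{\mu T}\rangle,\qquad \Gamma=16+\frac{\operatorname{tr}M+N\|M\|}{\sigma^2}.
$$

**Theorem 1.** *For every $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. If the manifolds satisfy the assumption above and*

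$$
N/P\ \ge\ CK^C\log(2D)+C\log\log\Gamma, \tag{3}
$$

*then with probability at least $1-\delta$,*

$$
\mathcal E\big((1+\delta)N\big)-\delta\ \le\ \varepsilon^*\ \le\ \mathcal E\big((1-\delta)N\big)+\delta .
$$

For spheres of radius at least one, the capacities in [1] are of order $1/D$. Condition (3) allows loads of order $1/\log D$ when $\Gamma$ is polynomial in $D$. It therefore reaches far into the non-separable phase.

The theorem follows from two statements about individual readouts (see section B.4). The first needs no assumption on the manifolds.

**Proposition 2 (Gaussian readouts can be realized).** *Let $\delta\in(0,1)$ and $N\ge N_0(\delta)$. Suppose $\operatorname{cost}(a,B)\le(1-\delta)N$ and $\|B\|\le2N^{1/4}$. One can couple $G$, a unit vector $w$ and a standard Gaussian $g$ so that, for an event $\Omega$ of probability at least $1-\delta$,*

$$
\mathbb E\Big[1_\Omega\big(x\cdot(Gw-a-Bg)\big)^2\Big]\le\delta^3|Bx|^2\qquad\text{for all }x\in\mathbb R^n. \tag{4}
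$$

*Moreover, $\mathbb E|\varepsilon(Gw)-\varepsilon(a+Bg)|\le3\delta$.*

**Proposition 3 (Every readout behaves like a Gaussian one).** *Under the hypotheses of Theorem 1, with probability at least $1-2e^{-N/C}$, the following hold for all unit $w$ simultaneously, with $v=Gw$.*

*(i) There is $(a,B)$ of cost at most $(1+\delta)N$ such that the variables*

$$
\tilde h^\mu=a\cdot X^\mu+s_\mu Z,\qquad s_\mu^2=\sigma^2+\operatorname{tr}B\Sigma_\mu B,
$$

*satisfy, for every $\mu$ and with $\lambda_\mu^2=\mathbb E(h^\mu)^2$,*

$$
|\mathbb P(\tilde h^\mu\le0)-\varepsilon_\mu(v)|\le\delta,\qquad
|\mathbb E\tilde h^\mu-\mathbb Eh^\mu|\le\delta\lambda_\mu,\qquad
|\mathbb E(\tilde h^\mu)^2-\lambda_\mu^2|\le\delta\lambda_\mu^2 .
$$

*(ii) There is $(a',B')$ of cost at most $(1+\delta)N$, with $\|B'\|\le N^{1/4}$, such that $\mathbb E_g|\varepsilon(a'+B'g)-\varepsilon(v)|\le\delta$.*

Proposition 2 is proved in section B.1, and Proposition 3 in sections B.2–B.3.

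### C. Minimal error for independent manifolds

In the ensemble of [1], the manifolds have a common shape and independent centers and axes. Thus $n=P(D+1)$, and $X^\mu$ equals $(1,r_1S_1,\dots,r_DS_D)$ on its own block of coordinates and zero elsewhere. The number $r_l$ is the standard deviation along axis $l$, in units of the center norm.

We consider sequences of such ensembles with

$$
P\to\infty,\qquad K=O(1),\qquad \alpha\,(\log 2D+\log\log\Gamma)\to0 . \tag{5}
$$

*A closed formula.* For $z\ge0$ define

$$
d(z)=\sigma^2z^2+\sum_{l=1}^D\frac{r_l^2z^2}{1+r_l^2z^2},\qquad \phi\big(d(z)\big)=H(z). \tag{6}
$$

Let $\breve\phi$ be the greatest convex minorant of $\phi$ on $[0,\infty)$.

**Theorem 4.** *Assume (5), and suppose $S$ and $-S$ have the same law. Then $\varepsilon^*-\breve\phi(1/\alpha)\to0$ in probability.*

Thus classifying one object with error $H(z)$ takes $d(z)$ neurons, and the best readout divides its neurons optimally among the objects. An ellipsoid, a box and a Gaussian cloud with the same covariance have the same asymptotic minimal error. The proof is in section B.5.

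*The optimal choice of $c$.* Consider the point-slack method with a two-sided squared slack, trained on noiseless responses:

$$
\min_{w\in\mathbb R^N}\ |w|^2+c\sum_\mu\mathbb E\Big(1-w\cdot G^TX^\mu/\sqrt N\Big)^2,\qquad c=\frac1{\alpha\sigma^2}. \tag{7}
$$

This choice of $c$ is equivalent to training with noise [17]. It is also the small-$\alpha$ limit of the optimal value derived for points in [1].

**Theorem 5.** *Assume (5), and let $d(z)=1/\alpha$. Suppose $z$ stays in a compact subset of $(0,\infty)$ and $zd'(z)/d(z)$ stays bounded away from zero. Then the error of (7) is $H(z)+o(1)$ in probability. If also $S$ is symmetric and all $r_l\le1$, this error is $\varepsilon^*+o(1)$ in probability.*

In the last case no other loss, convex or not, improves on (7) asymptotically. The proof is in section B.6.

### D. Minimal error for spheres

*Phase transition.* Let $S$ be symmetric and let all $r_l=r$. For a sphere of radius $R$, this means $r=R/\sqrt D$. Define

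$$
\phi_r(u)=H\!\left(\frac1r\sqrt{\frac u{1-u}}\right)\quad(0\le u<1),\qquad \phi_r(u)=0\quad(u\ge1).
$$

**Theorem 6.** *Fix $r,\sigma,K$, and let $P,D\to\infty$ with $N/(PD)\to u\in(0,1)$. In probability, $\varepsilon^*\to\breve\phi_r(u)$ and the error of (7) tends to $\phi_r(u)$.*

*(i) If $r\le1$, the two limits agree for every $u$.*

*(ii) If $r>1$, they differ exactly on an interval $(u_-,u_+)$ with $0<u_-<u_+<1$. For $u$ in this interval, take any readouts whose error tends to $\breve\phi_r(u)$. The empirical distribution of their individual errors $\varepsilon_\mu$ converges to*

$$
\frac{u_+-u}{u_+-u_-}\,\delta_{\phi_r(u_-)}+\frac{u-u_-}{u_+-u_-}\,\delta_{\phi_r(u_+)} .
$$

*(iii) As $r\to\infty$, $\breve\phi_r(u)\to(1-u)/2$, whereas $\phi_r(u)\to1/2$.*

The proof is in section B.7.

*Comparison with other methods.* In this regime the formulas of [1] predict that the manifold-slack classifier has collapsed, and that the center-slack error is $H(\sqrt u/r)$. At $r=1$ and $u=0.9$, that error is about $17\%$. The minimal error is $H(3)\approx0.13\%$.

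## III. Discussion

*Measure on manifolds.* Formula (2) depends on the full measure, and the symmetry in Theorem 4 cannot be removed. Take $D=1$, let $S+1$ be a standard exponential variable, and let $\sigma=r_1=1/\alpha\to\infty$. For a symmetric measure with the same variance, the minimal error tends to $1/2$, since $\breve\phi(t)\ge H(\sqrt t/\sigma)$. For the exponential measure, take $B=0$ and $a=(0,-(2\alpha)^{-1/2})$ in each block. Proposition 2 then gives error $1/e+o(1)$. Skewness alone allows classification above chance.

*Point clouds.* Some assumption on shape is also needed in Theorem 1. Take $P=1$ and $X$ uniform on the $n=3N/2$ basis vectors. These points are separable with a fixed positive margin [2], so $\varepsilon^*$ is arbitrarily small for small $\sigma$.

A Gaussian readout with error at most $H(3)$ on the $i$-th point has $a_i\ge3|Be_i|$, so that coordinate costs at least $0.9$. Hence $\mathcal E(1.2N)\ge H(3)/9$ for every $\sigma$.

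*Future work.* Our estimates are additive, so they do not identify the rate of exponentially small errors. They do not cover loads of order one, where the spin-glass problem for points is a special case. The constant $C(\delta)$ comes from a compactness argument and is not explicit. It would also be interesting to find the minimal error when the measures must be learned from a finite number of samples.

## Appendix A: Algorithm

The following procedure realizes a Gaussian readout $(a,B)$. Its parameters are $\tau>0$ and a number of iterations $k_*$.

1. Round each eigenvalue of $B$ in $[\tau,1/\tau]$ toward $1$, to an integer power of $1+\tau$. Call the result $\hat B$. There are at most $J=J(\tau)$ rounded values. Choose an eigenbasis in which the component of $a$ in each rounded eigenspace lies along one basis vector.

2. Let $F$ contain those basis vectors, all coordinates with eigenvalue outside $[\tau,1/\tau]$, and all coordinates of rounded eigenspaces of dimension below $\sqrt N$. The remaining coordinates form at most $J$ *blocks*, with eigenvalues $b_j$ and dimensions $n_j\ge\sqrt N-1$. The vector $a$ vanishes on these blocks.

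3. Let $G_F$ be the rows of $G$ in $F$, and $G'$ the remaining rows. Let $Q$ be the restriction of $\hat B-I$ to the blocks. Put
$$
N_1=N-|F|,\qquad \rho=\|Q\|_F^2/N_1,\qquad \omega_k=\rho^{k/2}\Big(\sum_{i=0}^{k_*}\rho^i\Big)^{-1/2}.
$$
If $Q=0$, take $k_*=0$ and $\omega_0=1$.

4. Draw an independent $g_F$ and set $v_F=a_F+\hat B_Fg_F$. Using only $G_F$ and $v_F$, choose a unit vector $w^0$ with $\omega_0G_Fw^0=v_F$. If there is none, return a fixed unit vector.

5. For $k=0,\dots,k_*$, let $\Pi_k$ project onto $\{f^0,\dots,f^{k-1}\}^\perp$, and let $V_k=\ker G_F\cap\{w^0,\dots,w^k\}^\perp$. Compute
$$
t^k=\Pi_kG'w^k,\qquad f^k=\frac{\Pi_kQt^k}{|\Pi_kQt^k|},\qquad p^k=\operatorname{Proj}_{V_k}G'^Tf^k,\qquad w^{k+1}=\frac{p^k}{|p^k|}.
$$

6. Return $w=\sum_{k=0}^{k_*}\omega_kw^k$.

## Appendix B: Detailed derivations

### B.1. Realization of Gaussian readouts

We prove Proposition 2. Take $\tau=\delta^2/20$, and choose $k_*$ with $(1-\delta/2)^{k_*/2}\le\tau^2/(2J)$. Asymptotic notation refers to $N\to\infty$ at fixed $\delta$, uniformly in $n,a,B$.

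The change of basis preserves the law of $G$. Rounding does not increase the cost, and $|(\hat B-B)x|\le\tau|Bx|$ for all $x$.

*The coordinates in $F$.* For $b\notin[\tau,1/\tau]$ we have $b^2+1\le(1+5\tau)(b-1)^2$. There are only $O(\sqrt N)$ other coordinates in $F$. Therefore

$$
\mathbb E|v_F|^2+|F|+\|Q\|_F^2\le(1+5\tau)(1-\delta)N+o(N)\le(1-\delta/2)N .
$$

In particular $N_1\ge\delta N/2$ and $\rho\le1-\delta/2$. The norm $|v_F|$ is an $O(N^{1/4})$-Lipschitz function of $g_F$. Hence $|v_F|^2/N_1\le1-\rho-\delta/3$ with probability $1-o(1)$.

The least-norm solution of $G_Fw=v_F$ has squared norm $v_F^T(G_FG_F^T)^{-1}v_F$, which is distributed as $|v_F|^2/\chi^2_{N_1+1}$. With probability $1-o(1)$ this is at most $1-\rho\le\omega_0^2$. Adding a vector of $\ker G_F$ then completes step 4. The $w^k$ are orthonormal, so $|w|=1$, and $G_Fw=v_F$ exactly.

*The blocks.* Condition on $G_F$ and $g_F$. We claim that when $w^k$ has been determined, the restriction of $\Pi_kG'$ to $\mathbb Rw^k\oplus V_k$ is conditionally a standard Gaussian matrix. This holds for $k=0$. Revealing $t^k$ uses one column of this matrix, and revealing $p^k$ uses one row of what remains. Since $V_k=\mathbb Rw^{k+1}\oplus V_{k+1}$, the claim follows by induction. If $Q\ne0$, its rank is at least $\sqrt N-1$, so the normalizations are almost surely defined.

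We may thus write $t^k=\Pi_k\xi^k$, with $\xi^k$ standard Gaussian and independent of the past. Since $\|Q\|\le1/\tau$ and $I-\Pi_k$ has bounded rank,

$$
t^k=\xi^k+O_P(1),\qquad \Pi_kQt^k=Q\xi^k+O_P(1)
$$

in Euclidean norm. Also $|Q\xi^k|=\sqrt{\rho N_1}+O_P(1)$ and $|p^k|=\sqrt{N_1}+O_P(1)$. Consequently

$$
\sqrt\rho\,|p^k|\,f^k=Q\xi^k+O_P(1).
$$

For $i<k$ we have $f^i\cdot G'w^k=p^i\cdot w^k$, which vanishes unless $i=k-1$. So $G'w^k=t^k+|p^{k-1}|f^{k-1}$, with the last term absent for $k=0$. Summing, and using $\omega_k=\sqrt\rho\,\omega_{k-1}$, gives

$$
G'w=(I+Q)\xi-\omega_{k_*}Q\xi^{k_*}+O_P(1),\qquad \xi=\sum_k\omega_k\xi^k .
$$

The vector $\xi$ is standard Gaussian. By the choice of $k_*$, every block satisfies

$$
\left|\frac{|(G'w)_j|}{b_j\sqrt{n_j}}-1\right|\le\frac{\tau}{2J}+o_P(1).
$$

*The coupling.* Keep $w$ fixed and rotate the rows of each block of $G'$ by an independent Haar orthogonal matrix. The law of $G$ is unchanged. The directions of the $(G'w)_j$ become uniform, and independent of each other and of $g_F$.

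Let $g_j$ have the direction of $(G'w)_j$ and an independent $\chi_{n_j}$ length. Then $g=(g_F,(g_j)_j)$ is standard Gaussian. On an event $\Omega$ of probability $1-o(1)$,

$$
Gw=a+\hat Bg+\sum_j\zeta_jb_jg_j,\qquad|\zeta_j|\le\tau/J .
$$

By Cauchy–Schwarz, the left side of (4) is at most $2\tau^2|Bx|^2+2\tau^2|\hat Bx|^2\le\delta^3|Bx|^2$.

Finally, fix $X^\mu=x$ and $Z$. If $Bx=0$, the fields of $Gw$ and $a+Bg$ agree almost surely on $\Omega$. Otherwise their signs can differ only if $\Omega$ fails, or they differ on $\Omega$ by more than $\delta|Bx|$, or $|a\cdot x+\sigma Z+g\cdot Bx|\le\delta|Bx|$. Each of these events has probability at most $\delta$. Averaging over $x$, $Z$ and $\mu$ proves the last assertion. ∎

### B.2. The marginals of a manifold

Fix $\mu$ and let $\bar S=(S^\mu,Z)$, of dimension $D'\le D+1$. This vector again satisfies the assumption of section II.A, with the same $K\ge1$. Put $\psi(\theta)=\log\mathbb Ee^{\theta\cdot\bar S}$, which is finite near zero, and let $\kappa_k=\nabla^k\psi(0)$ be the cumulant tensors. Let $T_k(x)$ be the contraction of $\kappa_k$ with $x$, viewed as a $D'\times D'^{\,k-2}$ matrix.

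**Lemma 7.** *For $k\ge3$, $\ \mathbb E\|T_k(g)\|\le(k-1)!\,K^{(k-1)/2}\sqrt{2k\log(2D')}$.*

*Proof.* We use Appell polynomials, which also appear in [13]. The underlying third-order estimate is in [14]. For a symmetric tensor $T$ of order $j$, let

$$
q_T(x)=T\cdot\nabla_\theta^j\,e^{\theta\cdot x-\psi(\theta)}\big|_{\theta=0}.
$$

For $j\ge1$ we have $\mathbb Eq_T(\bar S)=0$ and $\partial_iq_T=j\,q_{T(e_i,\cdot)}$. Induction using (1) gives

$$
\mathbb Eq_T(\bar S)^2\le(j!)^2K^j\|T\|_F^2 .
$$

Differentiating $\mathbb E[\bar Se^{\theta\cdot\bar S-\psi}]=\nabla\psi$ gives $\kappa_{j+1}\cdot(x\otimes T)=\mathbb E[(x\cdot\bar S)q_T(\bar S)]$. Thus, as a matrix with one index on one side, $\kappa_k$ has operator norm at most

$$
L_k=(k-1)!\,K^{(k-1)/2}.
$$

Next let $Q$ be a symmetric matrix, and differentiate

$$
\mathbb E[\bar S^TQ\bar S\,e^{\theta\cdot\bar S-\psi}]=Q\cdot(\nabla^2\psi+\nabla\psi\otimes\nabla\psi)
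$$

$j\ge1$ times at zero. Contract with $T$, and normalize $\|Q\|_F=\|T\|_F=1$. By (1), $\operatorname{Var}(\bar S^TQ\bar S)\le4K$, so the left side has absolute value at most $2\sqrt K\,j!K^{j/2}$.

Since $\nabla\psi(0)=0$, the product on the right contributes $j-1$ terms. The $i$-th is bounded by $\binom ji L_{i+1}L_{j-i+1}=j!K^{j/2}$. Hence

$$
|\kappa_{j+2}\cdot(Q\otimes T)|\le j!K^{j/2}(2\sqrt K+j-1)\le L_{j+2}.
$$

So $\kappa_k$ also has operator norm at most $L_k$ with two indices on one side.

For $C_i=T_k(e_i)$, these two bounds say that $\|\sum_iC_iC_i^T\|$ and $\|\sum_iC_i^TC_i\|$ are at most $L_k^2$. For such $d_1\times d_2$ matrices, $\mathbb E\|\sum_ig_iC_i\|\le L_k\sqrt{2\log(d_1+d_2)}$ by [18, Theorem 4.1.1]. ∎

For $x=(x_0,x')\in\mathbb R\times\mathbb R^{D'}$, put

$$
Y(x)=x_0+x'\cdot\bar S,\qquad \|x\|_\mu=|x_0|+\sum_{k=3}^p\|T_k(x')\| .
$$

Note that $\mathbb EY(x)^2=|x|^2$. By Lemma 7, this seminorm satisfies

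$$
\mathbb E\|g\|_\mu\le W,\qquad W^2=C_pK^p\log(2D)\ge1 . \tag{8}
$$

**Lemma 8.** *For each $\beta\in(0,1)$ there are $p$ and $0<\tau\le\beta/32$, depending only on $\beta$, such that*

$$
\tfrac12\le|x|\le1,\qquad\|x-y\|_\mu\le4\tau,\qquad\big||x|^2-|y|^2-s^2\big|\le4\tau
$$

*imply $|\mathbb P(Y(x)\le0)-\mathbb P(Y(y)+sZ'\le0)|\le\beta$, where $Z'$ is an independent standard Gaussian.*

*Proof.* Both variables are log-concave, with second moments in $[1/8,2]$. Their first two moments differ by at most $4\tau$. By telescoping, their cumulants of order $3\le k\le p$ differ by at most $k2^{k-1}\cdot4\tau$.

The log-concave laws with second moment in $[1/8,2]$, including point masses, form a weakly compact family with uniformly exponential tails. On this family the moments are continuous and determine the law. No member has an atom at zero, so the mass of $(-\infty,0]$ is also continuous.

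If the lemma failed, we could let $p\to\infty$ and $\tau\to0$ and extract two limit laws. They would have equal moments but different masses on $(-\infty,0]$, a contradiction. ∎

### B.3. Reduction of an arbitrary readout to a Gaussian one

We prove Proposition 3. Set $\beta=\delta^2/50$, and take $p,\tau$ from Lemma 8.

*Step 1: sets that a readout can reach.* For any nonempty closed $\mathcal C\subset\mathbb R^n$,

$$
\mathbb P(Gw\in\mathcal C\text{ for some unit }w)\le\exp\Big(-\tfrac12\big(\mathbb E\operatorname{dist}(g,\mathcal C)-\sqrt N\big)_+^2\Big). \tag{9}
$$

It suffices to treat compact $\mathcal C$. Gordon's comparison theorem [20], which requires no convexity, gives

$$
\mathbb E\min_{|w|=1,\,v\in\mathcal C}\ \max_{|e|=1}e\cdot(Gw-v)\ \ge\
\mathbb E\min_{|w|=1,\,v\in\mathcal C}\ \max_{|e|=1}\big[e\cdot(g-v)+w\cdot g'\big],
$$

where $g'\in\mathbb R^N$ is an independent standard Gaussian. The right side is at least $\mathbb E\operatorname{dist}(g,\mathcal C)-\sqrt N$. The minimum on the left is 1-Lipschitz in $G$, so Gaussian concentration yields (9).

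*Step 2: a covering by few cells.* The dual Sudakov inequality [19] covers the Euclidean unit ball by $\exp(C_0(\mathbb E\|g\|)^2/t^2)$ balls of radius $t$ in any seminorm, with $C_0$ absolute. By (8), the shell $\frac12\le|x|\le1$ is therefore covered by $\exp(O(W^2/\tau^2))$ closed *pieces*

$$
\{x:\ \|x-x_*\|_\mu\le\tau/2,\ |x|^2\in\mathcal I\},
$$

where $\mathcal I\subset[1/4,1]$ is a closed interval of length at most $\tau$.

A *cell* is specified by an integer $j_\mu\ge0$ and a piece for each $\mu$. It consists of the vectors $v$ for which every

$$
x_\mu(v)=\frac{(m_\mu\cdot v,\ A_\mu^Tv,\ \sigma)}{2^{j_\mu+1}\sigma}
$$

lies in the specified piece. The maps $x_\mu$ are affine, and $Y(x_\mu(v))$ is a positive multiple of $h^\mu$. Every $v$ lies in a cell with $j_\mu=\lfloor\log_2(\lambda_\mu/\sigma)\rfloor$.

With probability at least $1-e^{-N/2}$, the standard Gaussian norm bound gives $\|M^{1/2}G\|\le\sqrt{\operatorname{tr}M}+2\sqrt{N\|M\|}$. On this event every $v=Gw$ has $\langle\lambda_\mu^2\rangle\le5\Gamma\sigma^2$, and hence $\langle j_\mu\rangle\le\log_2\Gamma$. There are at most $(e(1+\log_2\Gamma))^P$ such integer vectors.

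By (3), with $C$ large, the number of relevant cells is at most $e^{\beta^2N/4}$. Apply (9) to each of them. With probability at least $1-2e^{-\beta^2N/4}$, every $Gw$ lies in a cell $\mathcal C$ with

$$
\mathbb E\operatorname{dist}(g,\mathcal C)\le(1+\beta)\sqrt N . \tag{10}
$$

Fix such a cell and any $v\in\mathcal C$. The remaining steps do not involve $G$.

*Step 3: a distribution on the cell with small covariance.* Let $\pi(g)$ be a measurable nearest point of $\mathcal C$, and put $\Psi(g)=(x_\mu(\pi(g)))_{\mu\le P}$. Then $|\Psi|^2\le P$. Define

$$
\eta=(\beta\tau/W)^2,\qquad\Lambda(\theta)=\log\mathbb Ee^{\theta\cdot\Psi(g)} .
$$

Let $\theta$ maximize $\Lambda(\theta)-\eta|\theta|^2/2$. At this maximum,

$$
\nabla\Lambda=\eta\theta,\qquad\nabla^2\Lambda\preceq\eta I,\qquad\Lambda\ge\eta|\theta|^2/2 .
$$

Let $\tilde g$ have density $e^{\theta\cdot\Psi-\Lambda}$ relative to $g$. Then $\operatorname{Cov}\Psi(\tilde g)\preceq\eta I$. The relative entropy of $\tilde g$ is

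$$
\theta\cdot\nabla\Lambda-\Lambda\le|\nabla\Lambda|^2/(2\eta)\le P/(2\eta).
$$

Talagrand's inequality [21] bounds the squared Wasserstein distance from the standard Gaussian by twice the relative entropy. So there is a coupling with $\mathbb E|\tilde g-g|^2\le P/\eta$.

Put $V=\pi(\tilde g)\in\mathcal C$. We have $|V-g|\le\operatorname{dist}(g,\mathcal C)+2|\tilde g-g|$, and the first term has variance at most one. By (10) and (3),

$$
(\mathbb E|V-g|^2)^{1/2}\le(1+\beta)\sqrt N+1+2\sqrt{P/\eta}\le(1+2\beta)\sqrt N .
$$

Define $a=\mathbb EV$ and $B=(\operatorname{Cov}V)^{1/2}$. Cauchy–Schwarz in an eigenbasis of $B$ gives $\mathbb E\,V\cdot g\le\operatorname{tr}B$. This yields Gelbrich's bound [22]:

$$
\operatorname{cost}(a,B)\le\mathbb E|V-g|^2\le(1+2\beta)^2N .
$$

*Step 4: proof of (i).* Since $V$ and $v$ lie in the same cell,

$$
\|x_\mu(a)-x_\mu(v)\|_\mu\le\tau,\qquad\big|\mathbb E|x_\mu(V)|^2-|x_\mu(v)|^2\big|\le\tau . \tag{11}
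$$

The variable $\tilde h^\mu/(2^{j_\mu+1}\sigma)$ has the law of $Y(x_\mu(a))+sZ'$, where $s^2=\operatorname{tr}B\Sigma_\mu B/(2^{j_\mu+1}\sigma)^2$. Its second moment equals $\mathbb E|x_\mu(V)|^2$ minus the variance of the first coordinate of $x_\mu(V)$. That variance is at most $\tau^2$. The two moment estimates now follow from (11), and the error estimate follows from Lemma 8.

*Step 5: proof of (ii).* The Gaussian vector $y_\mu=x_\mu(a+Bg)$ has the same mean and covariance as $x_\mu(V)$. That covariance is at most $\eta I$, so

$$
\mathbb E\|y_\mu-x_\mu(a)\|_\mu\le\sqrt\eta\,W=\beta\tau,\qquad
\operatorname{Var}|y_\mu|^2\le4\eta\,\mathbb E|y_\mu|^2\le4\eta .
$$

By (11) and the Markov and Chebyshev inequalities, Lemma 8 applies to $x_\mu(v)$ and $y_\mu$, with $s=0$, with probability at least $1-2\beta$. Therefore

$$
\mathbb E|\varepsilon(a+Bg)-\varepsilon(v)|\le3\beta .
$$

It remains to bound $\|B\|$. Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue above $N^{1/4}$. Put $a'=a+B\Pi g''$ and $B'=B(I-\Pi)$, with $g''$ an independent standard Gaussian. Then $a'+B'g$ has the law of $a+Bg$, and

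$$
\mathbb E\operatorname{cost}(a',B')=\operatorname{cost}(a,B)+2\operatorname{tr}B\Pi\le(1+5N^{-1/4})(1+2\beta)^2N\le(1+\delta/4)N .
$$

By Markov's inequality, the cost is at most $(1+\delta)N$ with probability at least $\delta/3$. The probability that $\mathbb E_g|\varepsilon(a'+B'g)-\varepsilon(v)|>\delta$ is at most $3\beta/\delta<\delta/3$. Some value of $g''$ therefore meets both requirements. ∎

### B.4. The minimal error for general manifolds

The lower bound in Theorem 1 follows from Proposition 3(ii).

For the upper bound, write $\mathcal E_-=\mathcal E((1-\delta)N)$, which is at most $1/2$. Put $\delta'=\delta^2/100$ and $N'=\lceil(1-\delta/2)N\rceil$. Apply Proposition 2, with $N'$ neurons and accuracy $\delta'$, to a near-minimizer for $\mathcal E_-$. The expected minimal error with $N'$ neurons is then at most $\mathcal E_-+4\delta'$. By Markov's inequality, that error is at most $\mathcal E_-+\delta/2$ with probability at least $\delta/4$.

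For large $C$, this event intersects the event of Proposition 3 for $N'$ and $\delta'$. Hence there are a deterministic $v$ and a pair $(a',B')$, with $\|B'\|\le N^{1/4}$, such that

$$
\varepsilon(v)\le\mathcal E_-+\delta/2,\qquad \operatorname{cost}(a',B')\le(1-\delta')N,\qquad \mathbb E|\varepsilon(a'+B'g)-\varepsilon(v)|\le\delta' .
$$

Apply Proposition 2 to this pair, now with $N$ neurons. It gives $\mathbb E|\varepsilon(Gw)-\varepsilon(v)|\le4\delta'$. So $\varepsilon^*\le\mathcal E_-+\delta$ except with probability at most $8\delta'/\delta<\delta/2$. ∎

### B.5. The minimal error for independent symmetric manifolds

We prove Theorem 4. Put

$$
b_l(z)=\frac1{1+r_l^2z^2},\qquad s(z)^2=\sigma^2+\sum_lr_l^2b_l(z)^2 .
$$

Completing squares shows that, for any numbers $b_l$,

$$
z^2\Big(\sigma^2+\sum_lr_l^2b_l^2\Big)+\sum_l(1-b_l)^2=d(z)+\sum_l(1+r_l^2z^2)\big(b_l-b_l(z)\big)^2 . \tag{12}
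$$

*Lower bound.* Given a readout, take $(a,B)$ from Proposition 3(i). Let $a_\mu$ be the center coordinate of $a$ in block $\mu$, and put $b_{\mu l}=|Be_{\mu l}|$. Then $s_\mu^2=\sigma^2+\sum_lr_l^2b_{\mu l}^2$, and the cost bound gives

$$
\Big\langle a_\mu^2+\sum_l(1-b_{\mu l})^2\Big\rangle\le(1+\delta)/\alpha . \tag{13}
$$

The variable $U_\mu=a\cdot X^\mu-a_\mu$ is symmetric. If $a_\mu\ge0$, then

$$
\mathbb P(\tilde h^\mu\le0)=\tfrac12\mathbb P(|U_\mu+s_\mu Z|\ge a_\mu)\ge H(a_\mu/s_\mu),
$$

because shifting a centered interval decreases its Gaussian mass. If $a_\mu<0$, the probability is at least $1/2$. With $z_\mu=(a_\mu)_+/s_\mu$, equations (12) and (13) give

$$
\varepsilon_\mu\ge H(z_\mu)-\delta,\qquad\langle d(z_\mu)\rangle\le(1+\delta)/\alpha . \tag{14}
$$

Jensen's inequality yields $\varepsilon^*\ge\breve\phi((1+\delta)/\alpha)-\delta$ with probability tending to one.

*Upper bound.* The convex minorant is an infimum over mixtures of two points. Since $P\to\infty$, we can choose $z_\mu$ with

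$$
\langle d(z_\mu)\rangle\le(1-2\delta)/\alpha,\qquad\langle H(z_\mu)\rangle\le\breve\phi((1-2\delta)/\alpha)+\delta .
$$

In block $\mu$, let $a$ have center coordinate $z_\mu s(z_\mu)$ and no other component. Let $B$ be diagonal, with entry zero at the center and $b_l(z_\mu)$ on the axes. Then set to zero the entries of the $\ell=\lceil4K/\delta^3\rceil$ axes with largest $r_lb_l(z_\mu)$, or all of them if $D\le\ell$. By (12), the block costs at most $d(z_\mu)+\ell+1$. Since $\alpha\to0$, the total cost is eventually at most $(1-\delta)N$.

The variable $\sigma^2+|BX^\mu|^2$ has mean at most $s(z_\mu)^2$. By (1), its variance is at most $4Ks(z_\mu)^4/\ell$. Chebyshev's inequality gives

$$
\mathbb E\,\varepsilon_\mu(a+Bg)\le H\big(z_\mu/\sqrt{1+\delta}\big)+\delta\le H(z_\mu)+2\delta .
$$

Proposition 2 now gives $\mathbb E\varepsilon^*\le\breve\phi((1-2\delta)/\alpha)+6\delta$.

The function $\breve\phi$ is convex and nonincreasing, with values in $[0,1/2]$. Its slope at $t$ therefore has absolute value at most $1/(2t)$. Both bounds are thus within $O(\delta)$ of $\breve\phi(1/\alpha)$. A lower bound in probability and a matching upper bound in mean imply convergence in probability. ∎

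### B.6. The error of least squares

We prove Theorem 5. Write the weights in (7) as $t\sqrt N\hat w$, with $|\hat w|=1$ and $t\ge0$. The objective is $cP\langle\mathbb E(1-th^\mu)^2\rangle$. Hence $\hat w$ maximizes

$$
\varrho=\frac{\langle\mathbb Eh^\mu\rangle}{\langle\mathbb E(h^\mu)^2\rangle^{1/2}} .
$$

Put $s=s(z)$. Since $s^2=\partial d/\partial(z^2)$, the hypotheses give $d(z)=O(s^2)$.

*A competing readout.* Let $d(z')=(1-2\delta)/\alpha$. Concavity of $d$ in $z^2$ gives $z'=z-O(\delta)$. In every block, take $a$ with center coordinate $z's(z')$ and no other component, and take $B=\operatorname{diag}(0,b_1(z'),\dots,b_D(z'))$.

Each block costs $d(z')+1$. As $P\to\infty$, the vector $a+Bg$ has $\varrho=z'/\sqrt{1+z'^2}+o_P(1)$. By (4), the difference $\Delta=Gw-a-Bg$ satisfies $\mathbb E[1_\Omega\Delta^TM\Delta]\le\delta^3s(z')^2$. Letting $\delta\to0$ slowly, we conclude that the maximizer has

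$$
\varrho\ge z/\sqrt{1+z^2}-o_P(1).
$$

*Stability.* Apply Proposition 3(i) to the maximizer, again with $\delta\to0$ slowly. Use the notation of section B.5, and put

$$
\bar a=\langle a_\mu\rangle,\qquad U=\big\langle(a_\mu-\bar a)^2+\mathbb EU_\mu^2\big\rangle .
$$

By (13), $\bar a^2=O(s^2)$. With probability tending to one, the bound on $\varrho$ and the moment estimates therefore give $\bar a>0$ and

$$
\bar a^2\ge z^2\big(U+\langle s_\mu^2\rangle\big)-o(s^2).
$$

By the triangle inequality, the last sum in (12), evaluated at $b_l=b_{\mu l}$, is at least $z^2(s_\mu-s)^2$. So (12) and (13) give

$$
\bar a^2\le z^2\langle s_\mu^2\rangle-z^2\langle(s_\mu-s)^2\rangle+o(s^2).
$$

Together these show that $U+\langle(s_\mu-s)^2\rangle=o(s^2)$ and $\bar a=(z+o(1))s$. Hence $\langle\mathbb E(\tilde h^\mu/s-z-Z)^2\rangle\to0$, and the error is $H(z)+o_P(1)$.

*Convexity.* Regard $r^2z^2/(1+r^2z^2)$, for $r>0$, as a function of $\epsilon=H(z)$. Its derivative is a negative constant times $ze^{z^2/2}/(1+r^2z^2)^2$. Its second derivative therefore has the sign of

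$$
(1+z^2)(1+r^2z^2)-4r^2z^2 . \tag{15}
$$

This is at least $4r(1-r)z^2$, which is nonnegative for $r\le1$. The term $\sigma^2z^2$ is also convex in $\epsilon$.

So if all $r_l\le1$, the decreasing function $d\circ H^{-1}$ is convex, and so is its inverse $\phi$. Then $\breve\phi=\phi$, and Theorem 4 completes the proof. ∎

### B.7. The phase transition

We prove Theorem 6. Here $\Gamma=O(D)$, so (5) holds. The monotone functions $t\mapsto\phi(Dt)$ converge pointwise to the continuous function $\phi_r$, and hence uniformly on $[0,\infty)$. Their convex minorants converge as well. Also $z\to r^{-1}\sqrt{u/(1-u)}$ and $zd'(z)/d(z)\to2(1-u)$. The two limits therefore follow from Theorems 4 and 5.

On $(0,1)$, $\phi_r''$ has the sign of (15), that is, of

$$
r^2z^4+(1-3r^2)z^2+1 .
$$

Since also $\phi_r'(1)=0$, this proves (i).

For $r>1$, the polynomial has two distinct positive roots in $z^2$. So $\phi_r$ is strictly convex, then strictly concave, then strictly convex on $(0,1)$. Every component of $\{\breve\phi_r<\phi_r\}$ must meet the concave interval, and that interval lies in a single component. There is thus exactly one component, $(u_-,u_+)$. The slopes $\phi_r'(0+)=-\infty$ and $\phi_r'(1)=0$ show that $0<u_-<u_+<1$.

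Let $\mathcal L$ be the affine function that agrees with $\breve\phi_r$ on this interval. It has negative slope. The difference $\phi_r-\mathcal L$ is nonnegative, vanishes only at $u_\pm$, and tends to infinity at infinity.

For asymptotically optimal readouts, apply (14) with $\delta\to0$ slowly, and put $u_\mu=d(z_\mu)/D$. Then

$$
\mathcal L(u)-o(1)\le\langle\mathcal L(u_\mu)\rangle\le\langle\phi_r(u_\mu)\rangle\le\langle\varepsilon_\mu\rangle+o(1)=\mathcal L(u)+o(1).
$$

Hence all but a vanishing fraction of the $u_\mu$ approach $\{u_-,u_+\}$. Since $\varepsilon_\mu\ge\phi_r(u_\mu)-o(1)$ uniformly in $\mu$, we also get $\langle|\varepsilon_\mu-\phi_r(u_\mu)|\rangle\to0$. The mean error $\mathcal L(u)$ determines the two weights, which proves (ii).

For (iii), the chord from $0$ to $1$ gives $\breve\phi_r(u)\le(1-u)/2$. For fixed $\gamma\in(0,1/2)$ and large $r$, we have $\phi_r\ge\frac12-\gamma$ on $[0,1-\gamma]$. So $(\frac12-\gamma)(1-\gamma-u)$ is an affine minorant of $\phi_r$. Letting $\gamma\to0$ completes the proof. ∎
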